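# Gapped G₄ States That No Efficient Learner Can Reproduce, Assuming Obfuscation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Iosue et al. learned BosonSampling states from their first four moments, and conjectured that every unique gapped ground state of a constant-degree bosonic Hamiltonian is efficiently learnable. We disprove this conjecture for learners whose output prepares the state, assuming subexponentially quantum-secure indistinguishability obfuscation and injective one-way functions. We construct efficiently preparable states that are the unique ground states of quartic Hamiltonians with inverse-polynomial gap. Given the Hamiltonian and polynomially many copies, no efficient algorithm can make one more copy, or learn to sample the photon counts. The main step, under the same assumption, is a computational no-cloning theorem in which the reflection about the state is a public circuit rather than an oracle.

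---

Low-order moments often determine a quantum state. A pure *$G_t$ state* [1] is the unique ground state of a Hamiltonian of degree at most $t$ in the quadratures, so its moments through order $t$ single it out. If the Hamiltonian is gapped, polynomially many copies give these moments accurately enough [1, 3]. Iosue et al. [1] turned this information into an efficient algorithm for one family of $G_4$ states, the Gaussian images of Fock states, answering a question of Aaronson and Grewal [2]. They conjectured that all gapped $G_t$ states have time-efficient learners when $t$ is constant. Their algorithm returns a recipe for preparing the state, and we read the conjecture in the same way:

*If a state is easy to prepare and is robustly determined by its low-order moments, can one efficiently learn to prepare it?*

We show that the answer is no, already for $t=4$, under the following assumption.

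**Assumption A.** There exist an indistinguishability obfuscator for classical circuits and an injective one-way function, both subexponentially secure against quantum adversaries.

Throughout, $\lambda$ is a security parameter. An algorithm is *efficient* if it is a quantum circuit of size $\mathrm{poly}(\lambda)$, and a quantity is *negligible* if it is $\lambda^{-\omega(1)}$. Our hard states have at most one photon per mode, so a copy can be given to the algorithm as $n$ qubits. Joint and non-Gaussian measurements are allowed.

**Theorem 1 (Irreproducible $G_4$ states).** *Under Assumption A, a randomized polynomial-time algorithm outputs a Hamiltonian $H$ on $n=\mathrm{poly}(\lambda)$ modes and a circuit preparing a state $|\Psi\rangle$, with the following properties.*

*The Hamiltonian is quartic and conserves photon number. It is a sum of $O(n)$ terms $A^\dagger A$, where each $A$ has degree at most two in the ladder operators and coefficients of modulus at most one. Its unique ground state is $|\Psi\rangle$, with energy zero and gap at least $1/(7n^2)$.*

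*For all polynomials $T$ and $p$, an efficient algorithm that is given $H$ and $|\Psi\rangle^{\otimes T}$ has only negligible probability of producing any of the following:*

*(a) $T+1$ registers that pass the projection onto $|\Psi\rangle^{\otimes (T+1)}$;*

*(b) the description of a quantum circuit whose output has fidelity at least $1/p$ with $|\Psi\rangle$;*

*(c) the description of a quantum circuit that samples the photon-counting distribution of $|\Psi\rangle$ within total variation distance $1/4$.*

Part (b) excludes every classical representation from which the state can be efficiently prepared. Part (c) excludes even the weaker goal of generating its measurement outcomes.

Theorem 1 comes from a statement about qubits. Aaronson's complexity-theoretic no-cloning theorem [4] says that a random state remains hard to clone when one has many copies and an *oracle* for the reflection about it. Mosca and Stebila [5] based quantum coins on this theorem and asked how the oracle could be implemented. We replace it by an explicit circuit, with security against efficient adversaries.

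**Theorem 2 (No-cloning with a public reflection).** *Under Assumption A, a randomized polynomial-time algorithm outputs a secret circuit preparing a state $|\psi\rangle$ and a public circuit implementing exactly $I-2|\psi\rangle\langle\psi|$. For every polynomial $T$, an efficient algorithm given the public circuit and $|\psi\rangle^{\otimes T}$ achieves only negligible expected fidelity with $|\psi\rangle^{\otimes(T+1)}$.*

Some requirement on the learner's output is necessary in Theorem 1. The next statement is elementary and unconditional. It shows that the conjecture holds if the learner may return a Hamiltonian of twice the degree. Let $O_1,\dots,O_M$ be the Weyl-ordered quadrature monomials of degree at most $t$, so that $M=\binom{2n+t}{t}$, and let $\hat N$ be the total photon number.

**Theorem 3 (Efficient recognition).** *Fix $t$ and let $0<\varepsilon<1$. Let $H=\sum_\alpha h_\alpha O_\alpha$ with $h$ real and $\|h\|_2\le1$. Suppose a unit Schwartz vector $\psi$ satisfies $H\psi=0$ and $\langle(\hat N+1)^{2t}\rangle_\psi\le\mathcal E^{2t}$, and that $H\ge\Delta(I-|\psi\rangle\langle\psi|)$ on Schwartz space. Then, from $O_t(M^4\mathcal E^{2t}\varepsilon^{-2}\Delta^{-4})$ heterodyne samples, a polynomial-time classical algorithm finds, with probability at least $0.99$, a Hamiltonian $\widehat H$ of degree at most $2t$ with*

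$$\widehat H\ge I-|\psi\rangle\langle\psi|,\qquad \langle\psi|\widehat H|\psi\rangle\le\varepsilon .$$

*The ground state of $\widehat H$ is unique, has gap at least $1-\varepsilon$, and has fidelity at least $1-\varepsilon$ with $\psi$.*

**Technical obstacles and comparison to related work.** The usual source of unlearnable states is pseudorandomness [6, 7]. It cannot be applied directly here, since Theorem 3 lets a learner build a test that recognizes the state. Nor does it help to take the history state [8] of a circuit preparing a pseudorandom state, because the Hamiltonian then lists the gates.

One could instead assume that some unique quantum witnesses [9] have no small circuits, but this says nothing about states that can be prepared. The cryptographic hardness results for ground states in [10, 11] concern estimating entanglement, and use states with public preparation circuits.

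What is needed is a public test that accepts exactly one state, while that state stays unclonable given many copies. Earlier constructions have only some of these properties (Table 1). Hidden subspace states [12, 13] have a rank-one test, but measuring linearly many copies reveals the subspace. The multi-copy money schemes of Çakan et al. [14] and Ananth and Goldin [15] superpose exponentially many valid banknotes. Their verifiers accept each banknote separately, so the associated ground spaces are highly degenerate.

| | Explicit public test | Accepts only one state | Unclonable from polynomially many copies |
|---|---|---|---|
| States with a reflection oracle [4–6] | no | yes | yes |
| Hidden subspace states [12, 13] | yes | yes | no |
| Superposed banknotes [14, 15] | yes | no | yes |
| **This work** | yes | yes | yes |

*Table 1: Publicly testable states. The last three rows are instantiated with obfuscation. Rows two and three need only polynomial security, whereas we assume subexponential security.*

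Our idea is to make a rank-one test indistinguishable from the test for an exponentially large subspace, inside which the true state is a uniformly random phase state. Secretly enlarging a Fourier-basis check is Zhandry's subspace-hiding technique [13], also used in [16]. The new ingredient is a family of commuting checks, one for each block of qubits, whose simultaneous enlargement hides an *arbitrary* Boolean function. This provides enough freedom to withstand any polynomial number of copies.

## Techniques and proofs

**Cryptographic tools.** An obfuscator $\mathcal O$ maps a classical circuit, in randomized polynomial time, to a circuit computing the same function. Subexponential security means that, for some $\delta>0$ and all large values of the obfuscator's parameter $\kappa$, the following holds. Obfuscations of two equivalent circuits of the same polynomial size cannot be distinguished with advantage above $2^{-\kappa^\delta}$ by quantum circuits of size $2^{\kappa^\delta}$.

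We use two standard consequences of subexponentially secure one-way functions, decreasing $\delta$ if necessary.

- There are *puncturable pseudorandom functions* $R_K$ with any polynomial input and output lengths [17, 18]. For each input $z$, a punctured key $K\{z\}$ evaluates $R_K$ everywhere except at $z$. Given $K\{z\}$, the value $R_K(z)$ is indistinguishable from uniform, with the same quantitative security as above.
- There are pseudorandom functions that efficient algorithms cannot distinguish from random functions, even with superposition queries [19].

If $R_K$ has $\nu=\mathrm{poly}(\lambda)$ input bits, we take $\kappa=\lceil(\nu+\lambda)^{1/\delta}\rceil$. Circuits that replace one another in a proof are padded to a common polynomial size, which does not depend on the adversary. We write $\approx$ when every efficient distinguisher has negligible advantage. Bit strings are added modulo two.

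The next two lemmas are known, and we include their proofs. The first is a case of subspace hiding [13], proved by the argument of Boyle, Chung and Pass [20]. The second uses the input-by-input argument of Canetti et al. [21].

**Lemma 4 (Hiding a point).** *Let $\mathbf 0$ be the zero function on $\mathbb F_2^\lambda$, and let $\mathbf 1_k$ be the indicator of a uniformly random point $k$. Then $\mathcal O(\mathbf 0)\approx\mathcal O(\mathbf 1_k)$, where $k$ is not given to the distinguisher.*

*Proof.* Suppose a distinguisher accepts $\mathcal O(\mathbf 0)$ with probability $\pi$ and $\mathcal O(\mathbf 1_k)$ with probability $\pi_k$, where $\mathbb E_k\pi_k-\pi\ge\epsilon=1/\mathrm{poly}(\lambda)$. Then $\pi_k-\pi\ge\epsilon/2$ for at least an $\epsilon/2$ fraction of $k$.

Let $F$ be the injective one-way function. Given $y=F(k)$ and a threshold $\theta$, form the circuit that accepts $w$ if $F(w)=y$ and $w\le\theta$. It computes $\mathbf 1_k$ if $k\le\theta$, and $\mathbf 0$ otherwise. Its obfuscation is therefore accepted with probability negligibly close to $\pi_k$ or $\pi$, respectively. For the above fraction of $k$, polynomially many fresh obfuscations decide which case holds. Binary search on $\theta$ then inverts $F$ with probability $\Omega(\epsilon)$, a contradiction. ∎

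**Lemma 5 (Hiding a shift).** *For every circuit $S$ of a given polynomial size, $\mathcal O(R_K)\approx\mathcal O(R_K+S)$, even if the distinguisher knows $S$.*

*Proof.* For $0\le\theta\le2^\nu$, let $C_\theta(z)$ equal $R_K(z)+S(z)$ if $z<\theta$, and $R_K(z)$ otherwise. Then $C_0$ computes $R_K$ and $C_{2^\nu}$ computes $R_K+S$.

Let $C_{\theta,y}$ output $y$ at $\theta$ and agree with $C_\theta$ elsewhere, using only the punctured key $K\{\theta\}$. The choices $y=R_K(\theta)$ and $y=R_K(\theta)+S(\theta)$ give circuits equivalent to $C_\theta$ and $C_{\theta+1}$. Once $R_K(\theta)$ is replaced by a uniform string, these two choices have the same distribution.

Each step from $\theta$ to $\theta+1$ thus uses the obfuscator twice and the puncturing property twice. Including the two endpoints, the total advantage is at most $(4\cdot2^\nu+2)2^{-\kappa^\delta}\le6\cdot2^{-\lambda}$. ∎

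**The state and its public test.** Set $m=2\lambda+1$. Consider strings $x=(x_1,\dots,x_m)$ made of blocks $x_i\in\mathbb F_2^\lambda$, and write $x^{(i)}$ for $x$ with block $i$ set to zero. Any function

$$R(i,x)=(\ell_i(x),g_i(x))\in\mathbb F_2^\lambda\times\mathbb F_2,\qquad 0\le i\le m,$$

defines Boolean functions

$$f_0(x)=g_0(x),\qquad f_i(x)=\ell_i(x^{(i)})\cdot x_i+g_i(x^{(i)})\quad(1\le i\le m).\tag{1}$$

Thus $f_i$ is affine in block $i$. Let $Z[f]$ be the diagonal unitary with entries $(-1)^{f(x)}$, and define

$$|\psi_R\rangle=Z[f_0]\,|+\rangle^{\otimes m\lambda}.$$

Given circuits for $R$ and for a function $E:\mathbb F_2^\lambda\to\{0,1\}$, let $\mathrm{Prog}[R,E]$ be the following classical circuit. On input $(i,x)$ with $1\le i\le m$, it computes $w=x_i+\ell_i(x^{(i)})$ and returns the two bits

$$d_i(x)=f_0(x)+f_i(x),\qquad v_i(x)=\big[\,w=0\ \text{ or }\ E(w)=1\,\big].\tag{2}$$

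The construction samples $R=R_K$ and sets

$$|\psi\rangle=|\psi_R\rangle,\qquad P=\mathcal O(\mathrm{Prog}[R,\mathbf 0]).$$

The key $K$ is secret and the program $P$ is public. The state itself is a binary phase state of the usual kind [6, 7].

**Lemma 6 (Rank-one test).** *From $P$ one can efficiently construct exact circuits that coherently measure commuting projectors $\Pi_1,\dots,\Pi_m$ with $\Pi_1\cdots\Pi_m=|\psi\rangle\langle\psi|$.*

*Proof.* Let $\mathsf H_i$ be the Hadamard transform on block $i$. Let $V_i$ project onto the strings with $v_i(x)=1$, and let $J_i$ project block $i$ onto $|+\rangle^{\otimes\lambda}$. Define

$$\Pi_i=Z[d_i]\,\mathsf H_iV_i\mathsf H_i\,Z[d_i].$$

Evaluating $P$ reversibly and uncomputing its workspace implements $Z[d_i]$ and a coherent measurement of $V_i$.

For fixed values of the other blocks, $\mathsf H_iV_i\mathsf H_i$ projects block $i$ onto $2^{-\lambda/2}\sum_{x_i}(-1)^{\ell_i(x^{(i)})\cdot x_i}|x_i\rangle$. By (1), it therefore equals $Z[f_i]J_iZ[f_i]$. Since $Z[d_i]Z[f_i]=Z[f_0]$, we get $\Pi_i=Z[f_0]J_iZ[f_0]$, and both claims follow. ∎

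Recording the $m$ outcomes, changing the sign if all accept, and uncomputing implements $I-2|\psi\rangle\langle\psi|$. This is the public circuit of Theorem 2.

**A hidden symmetry.** For $k\in\mathbb F_2^\lambda$, label each string by

$$s(x)=(k\cdot x_1,\dots,k\cdot x_m)\in\mathbb F_2^m .$$

For any function $\gamma:\mathbb F_2^m\to\mathbb F_2$, write $\partial_i\gamma(s)=\gamma(s)+\gamma(s+e_i)$, where $e_i$ is the $i$th unit vector. Define a shift $S=S_{k,\gamma}$ by

$$S(0,x)=\big(0,\ \gamma(s(x))\big),\qquad S(i,x)=\big(\partial_i\gamma(s(x))\,k,\ \gamma(s(x))\big)\quad(1\le i\le m).\tag{3}$$

**Lemma 7 (Symmetry).** *Replacing $R$ by $R+S_{k,\gamma}$ adds $\gamma(s(x))$ to each of $f_0(x),\dots,f_m(x)$. Moreover, $\mathrm{Prog}[R+S_{k,\gamma},\mathbf 1_k]$ and $\mathrm{Prog}[R,\mathbf 1_k]$ compute the same function.*

*Proof.* The claim for $f_0$ is immediate. For $i\ge1$, put $s'=s(x^{(i)})$, so that $s(x)=s'+(k\cdot x_i)e_i$. The change in $f_i(x)$ is

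$$\partial_i\gamma(s')\,(k\cdot x_i)+\gamma(s')=\gamma(s(x)),$$

as one checks for each of the two values of $k\cdot x_i$. Hence every $d_i$ is unchanged.

When $E=\mathbf 1_k$, the bit $v_i$ tests whether $w\in\{0,k\}$. The shift changes $w$ by $0$ or $k$, so $v_i$ is unchanged too. ∎

The real program has no such symmetry, since it determines $\psi$. The next proposition shows that an efficient observer cannot notice the difference, even with access to the secret function.

**Proposition 8 (Ideal experiment).** *Let $R=R_K$, let $k$ be uniform, and let $\gamma$ be a uniformly random function. Put $P_k=\mathcal O(\mathrm{Prog}[R,\mathbf 1_k])$. For every efficient algorithm $\mathcal B$ with superposition access to an oracle,*

$$\Big|\Pr\big[\mathcal B^{R}(P)=1\big]-\Pr\big[\mathcal B^{R+S_{k,\gamma}}(P_k)=1\big]\Big|$$

*is negligible.*

*Proof.* We pass from the first experiment to the second in five steps.

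1. Sample $\widetilde R=\mathcal O(R_K)$ and $\widetilde E=\mathcal O(\mathbf 0)$. Give $\mathcal B$ the program $\mathcal O(\mathrm{Prog}[\widetilde R,\widetilde E])$, and answer its queries with $\widetilde R$. Neither function has changed, so security of the outer obfuscation applies.

2. Replace $\widetilde E$ by $\mathcal O(\mathbf 1_k)$. The vector $k$ is used nowhere else, so Lemma 4 applies.

3. Sample a pseudorandom $\gamma$ with an independent key, and replace $\widetilde R$ by $\mathcal O(R_K+S_{k,\gamma})$ in both the program and the oracle. The experiment uses $K$ only through $\widetilde R$. Lemma 5 therefore applies for every fixed $k$, $\gamma$ and $\widetilde E$.

4. Replace the program by $P_k$. By Lemma 7, the two circuits being obfuscated are equivalent.

5. The function $\gamma$ now enters only through the oracle $R+S_{k,\gamma}$, and each oracle query costs $O(1)$ queries to $\gamma$. Replace $\gamma$ by a uniformly random function.

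Each step changes the acceptance probability by a negligible amount. ∎

**Counting in the ideal experiment.** Discard the event $k=0$, which has probability $2^{-\lambda}$, and fix $R$, $k$ and $P_k$. The function $\gamma$ is still uniform. Each of the $D=2^m$ labels $s$ is carried by equally many strings. Lemma 7 therefore gives

$$|\psi_{R+S}\rangle=|\phi_\gamma\rangle:=D^{-1/2}\sum_s(-1)^{\gamma(s)}|\bar s\rangle,\qquad |\bar s\rangle\propto\sum_{x:\,s(x)=s}(-1)^{f_0(x)}|x\rangle,\tag{4}$$

where $f_0$ comes from $R$. The vectors $|\bar s\rangle$ are orthonormal and do not depend on $\gamma$. An adversary holding $P_k$ is now a fixed channel $\Lambda$, applied to copies of a random phase state in $D$ dimensions.

*Proof of Theorem 2.* Given an adversary, let $\mathcal B$ use its oracle to prepare $T$ copies, run the adversary, and project the output onto $T+1$ copies. The projection is done by undoing the phases and measuring in the Hadamard basis. The acceptance probability of $\mathcal B$ is the expected fidelity. By Proposition 8 it suffices to bound it in the ideal experiment. We use dimension counting, as in the theory of optimal cloning [22].

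Write $|\phi_\gamma\rangle^{\otimes(T+1)}=|u_\gamma\rangle+|u'_\gamma\rangle$, where $u_\gamma$ contains the terms whose $T+1$ labels are distinct. Then $\|u'_\gamma\|^2\le T(T+1)/(2D)$. For a set $B$ of $T+1$ labels, let $|B\rangle$ be the normalized sum over its orderings. The signs $(-1)^{\sum_{s\in B}\gamma(s)}$ of different sets are uncorrelated, so

$$\mathbb E_\gamma|u_\gamma\rangle\langle u_\gamma|=\frac{(T+1)!}{D^{T+1}}\sum_B|B\rangle\langle B|\le\frac{(T+1)!}{D^{T+1}}\,I .$$

Let $\Pi_{\rm sym}$ project onto the $T$-fold symmetric power of the span of the $|\bar s\rangle$. Its trace is at most $(D+T)^T/T!$. The adversary's output $\rho_\gamma$ satisfies $\rho_\gamma\le\Lambda(\Pi_{\rm sym})$. The expected fidelity is thus at most

$$2\,\mathbb E_\gamma\langle u_\gamma|\Lambda(\Pi_{\rm sym})|u_\gamma\rangle+2\,\mathbb E_\gamma\|u'_\gamma\|^2\le\frac{2(T+1)}{D}\Big(1+\frac TD\Big)^T+\frac{T(T+1)}D,$$

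which is negligible for polynomial $T$. ∎

This proof allows the adversary to hold $P$ itself. For Theorem 1(c) we also need a version with classical outputs. Call $x$ *valid* if $x_1=\ell_1(x^{(1)})$. Call $x$ and $x'$ *separated* if the $2\lambda$ vectors $x_j+x'_j$, for $2\le j\le m$, span $\mathbb F_2^\lambda$.

**Lemma 9 (Few valid strings).** *For every polynomial $T$, an efficient algorithm given $P$ and $|\psi\rangle^{\otimes T}$ has negligible probability of producing $r=mT+\lambda$ pairwise separated valid strings.*

*Proof.* Validity can be checked with the oracle, so Proposition 8 lets us pass to the ideal experiment with $k\ne0$. There, by (3), validity means

$$x_1=\ell_1(x^{(1)})+\partial_1\gamma\big(s(x^{(1)})\big)\,k .$$

For a given $x$, at most one value of the bit $\partial_1\gamma(s(x^{(1)}))$ satisfies this equation.

Separated strings have different labels $s(x^{(1)})$, because $k\neq0$ cannot be orthogonal to a spanning set. These labels all have first coordinate zero, so the corresponding bits $\partial_1\gamma$ are independent and uniform. Hence any fixed list of $r$ pairwise separated strings is valid with probability at most $2^{-r}$ over $\gamma$.

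By (4), the adversary's input lies in a subspace of dimension $D^T$ that does not depend on $\gamma$. Let $\Pi$ project onto it, and let $\{F_o\}$ be the measurement that produces the list $o$. The success probability is at most $2^{-r}\sum_o\mathrm{Tr}(F_o\Pi)=2^{mT-r}=2^{-\lambda}$. ∎

**The quartic Hamiltonian.** We now apply a history-state construction [8] to the *test*. The preparation circuit plays no part in it. Encodings of circuits by hopping particles appear in [23], and encodings of qubits by interacting bosons in [24]. In our version, one photon carries both the clock and a qubit.

Let $U=U_L\cdots U_1$ be a circuit that coherently measures $\Pi_1,\dots,\Pi_m$ and writes $1$ into qubit $0$ if any of them rejects. It acts on qubits $0,\dots,q$. These consist of an input register of $m\lambda$ qubits and ancillas, including qubit $0$, that start in $|0\rangle$. If $\Pi_{\rm rej}$ projects qubit $0$ onto $|1\rangle$, Lemma 6 gives

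$$\big\|\Pi_{\rm rej}U(\varphi\otimes|0\rangle)\big\|=\big\|(I-|\psi\rangle\langle\psi|)\varphi\big\|.\tag{5}$$

We arrange two further properties.

- Each gate $U_\tau$ acts on qubit $0$ and one other qubit $j_\tau$. To achieve this, decompose the circuit exactly into two-qubit gates, and conjugate each by a swap with qubit $0$ where needed.
- After its initial operations $\mathsf H_1Z[d_1]$, the circuit idles for at least half of the times $0,\dots,L$. We choose this *idle window* so that $L+1$ is a power of two.

Introduce modes $c_{\tau,\alpha}$ for $0\le\tau\le L$ and modes $a_{j,\beta}$ for $1\le j\le q$, where $\alpha,\beta\in\{0,1\}$. There are $n=2(L+1+q)$ modes. Identify time $\tau$ and the qubit string $(\alpha,z)$ with the Fock state

$$|\tau\rangle|\alpha,z\rangle=c^\dagger_{\tau,\alpha}\prod_{j=1}^q a^\dagger_{j,z_j}|\mathrm{vac}\rangle .$$

Call the span of these states the *legal sector*. Let $H=\sum_AA^\dagger A$, where $A$ ranges over the following operators:

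$$\begin{aligned}
&\text{occupation:}&&\textstyle\sum_{\tau,\alpha}c^\dagger_{\tau,\alpha}c_{\tau,\alpha}-1,\qquad \sum_\beta a^\dagger_{j,\beta}a_{j,\beta}-1\quad(1\le j\le q);\\
&\text{propagation:}&&\textstyle c_{\tau,\alpha}\,a_{j_\tau,\beta}-\sum_{\alpha',\beta'}\langle\alpha\beta|U_\tau|\alpha'\beta'\rangle\,c_{\tau-1,\alpha'}\,a_{j_\tau,\beta'}\quad(1\le\tau\le L;\ \alpha,\beta\in\{0,1\});\\
&\text{input:}&&c_{0,1},\qquad c_{0,0}\,a_{j,1}\quad(j\ge1\text{ an ancilla});\\
&\text{output:}&&c_{L,1}.
\end{aligned}$$

This Hamiltonian has the form stated in Theorem 1 and is computed from $P$ alone. Define

$$W\varphi=\frac1{\sqrt{L+1}}\sum_{\tau=0}^L|\tau\rangle\,U_\tau\cdots U_1(\varphi\otimes|0\rangle),\qquad|\Psi\rangle=W|\psi\rangle .$$

**Lemma 10 (Gap).** *We have $H|\Psi\rangle=0$ and $H\ge\frac1{7n^2}(I-|\Psi\rangle\langle\Psi|)$.*

*Proof.* Each term of $H$ conserves the total photon number in the $c$ modes, and the photon number in each pair $a_{j,0},a_{j,1}$. So $H$ is a direct sum of finite positive semidefinite matrices. Outside the legal sector, the occupation terms give $H\ge1$.

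A legal vector $\Phi=\sum_\tau|\tau\rangle\varphi_\tau$ has energy

$$e=\langle\Phi|H|\Phi\rangle=\sum_{\tau=1}^L\|\varphi_\tau-U_\tau\varphi_{\tau-1}\|^2+\langle\varphi_0|H_{\rm in}|\varphi_0\rangle+\|\Pi_{\rm rej}\varphi_L\|^2 .\tag{6}$$

Here $H_{\rm in}$ is diagonal, vanishes when all ancillas are zero, and is at least one otherwise. Equations (5) and (6) show that $\Psi$ has energy zero.

Put $\chi_\tau=(U_\tau\cdots U_1)^\dagger\varphi_\tau$, and let $\varphi\otimes|0\rangle$ be the component of $\varphi_0$ with all ancillas zero. By (6) and Cauchy–Schwarz,

$$\|\chi_\tau-\varphi\otimes|0\rangle\|\le(\sqrt L+1)\sqrt e\qquad\text{for all }\tau .$$

Using this at $\tau=L$ in (5) gives $\|(I-|\psi\rangle\langle\psi|)\varphi\|\le(\sqrt L+2)\sqrt e$. Hence every $\chi_\tau$ lies within $(2\sqrt L+3)\sqrt e\le5\sqrt{Le}$ of the same vector $\langle\psi|\varphi\rangle\,\psi\otimes|0\rangle$.

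Summing over $\tau$, the squared distance from $\Phi$ to the line spanned by $\Psi$ is at most $25L(L+1)e$. This is at most $7n^2e$, since $L+1\le n/2$. ∎

*Proof of Theorem 1.* The isometry $W$ has an efficient exact circuit that is computable from $P$. It prepares a uniform superposition of times, applies controlled gates, and reversibly re-encodes the result as occupation numbers. So $\Psi$ is efficiently preparable from $K$, and Lemma 10 gives the spectral claims.

Anyone holding $P$ and $\psi^{\otimes T}$ can supply a learner with $H$ and $\Psi^{\otimes T}$. In the other direction, running the circuit for $W$ backwards and discarding ancillas is a channel that sends $\Psi$ to $\psi$. It cannot decrease fidelity.

(a) Apply this channel to each of the $T+1$ output registers, and invoke Theorem 2.

(b) Suppose the learner returns a circuit of fidelity at least $1/p$. Run that circuit, apply the channel, and measure $\Pi_1,\dots,\Pi_m$. All accept with probability at least $1/p$, and the resulting state is then exactly $\psi$. After $\lambda p(T+1)$ attempts we have $T+1$ copies, except with probability at most $(T+1)e^{-\lambda}$. By Theorem 2, the learner can return such a circuit only with negligible probability.

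(c) Photon counting on $\Psi$ yields a time in the idle window with probability at least $1/2$. At such a time the input register is in the state

$$\mathsf H_1Z[d_1]|\psi\rangle\ \propto\sum_{x_2,\dots,x_m}(-1)^{g_1(x^{(1)})}\,|\ell_1(x^{(1)}),x_2,\dots,x_m\rangle .$$

The outcome therefore contains a valid string whose blocks $2,\dots,m$ are uniform. By a union bound over nonzero linear functionals, it fails to be separated from a fixed string with probability at most $2^\lambda\cdot2^{-2\lambda}=2^{-\lambda}$.

Suppose the learner returns a sampler within distance $1/4$. Draw from it repeatedly. Keep the string in a sample if $P$ confirms that it is valid and it is separated from all strings kept so far. While fewer than $r=mT+\lambda$ strings have been kept, each draw adds one with probability at least

$$\tfrac12(1-r2^{-\lambda})-\tfrac14\ge\tfrac15$$

for large $\lambda$. After $\lambda r$ draws we have $r$ strings, except with probability at most $r(4/5)^\lambda$. By Lemma 9, the learner can return such a sampler only with negligible probability. ∎

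*Normalization.* Reference [1] does not fix a scale for the gap. The counterexample survives if one asks for gap one and bounded coefficients. Replace each mode $a$ by $b^{-1/2}\sum_{j=1}^b a^{(j)}$, multiply $H$ by $7n^2$, and add the number operator of all the orthogonal combinations. The gap is then at least one. If $b$ is a sufficiently large polynomially bounded power of two, every nonconstant normally ordered coefficient has modulus at most two. The new ground state is a public, efficiently reversible encoding of $\Psi$, so (a)–(c) still hold. The couplings of this version are dense.

**Learning to recognize.** The proof of Theorem 3 combines three known ideas: squaring a parent Hamiltonian [25], reading parent Hamiltonians from a correlation matrix [26], and inverting a regularized moment matrix, as for the Christoffel function [27].

*Proof of Theorem 3.* For a Schwartz vector $\varphi$, define the positive semidefinite matrix $\Gamma(\varphi)_{\alpha\beta}=\mathrm{Re}\langle O_\alpha\varphi|O_\beta\varphi\rangle$, and put $\Gamma=\Gamma(\psi)$.

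By antinormal ordering, each entry of $\Gamma$ is the mean of a polynomial of degree at most $2t$ in the heterodyne outcomes. That polynomial has $O_t(1)$ terms with $O_t(1)$ coefficients, so its variance is $O_t(\mathcal E^{2t})$. Set $\eta=\varepsilon\Delta^2/(3M)$. By Markov's inequality for the squared Frobenius error, $O_t(M^2\mathcal E^{2t}/\eta^2)$ samples give a real symmetric $\widehat\Gamma$ with $\|\widehat\Gamma-\Gamma\|\le\eta$, with probability at least $0.99$. Output

$$\widehat H=\frac{3\eta}{\Delta^2}\sum_{\alpha,\beta}Y_{\alpha\beta}O_\alpha O_\beta,\qquad Y=(\widehat\Gamma+2\eta I)^{-1}.$$

Since $\Gamma\le Y^{-1}$, we have $\langle\psi|\widehat H|\psi\rangle=3\eta\Delta^{-2}\,\mathrm{Tr}(Y\Gamma)\le\varepsilon$.

Since $h^T\Gamma h=\|H\psi\|^2=0$, we have $h^TY^{-1}h\le3\eta$, and hence $hh^T\le3\eta Y$. Writing $\varphi_\perp$ for the component of $\varphi$ orthogonal to $\psi$, we obtain

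$$\langle\varphi|\widehat H|\varphi\rangle\ge\Delta^{-2}\,h^T\Gamma(\varphi)h=\Delta^{-2}\|H\varphi_\perp\|^2\ge\|\varphi_\perp\|^2 .$$

This inequality passes to the Friedrichs extension of $\widehat H$. By the min–max principle, that operator has exactly one eigenvalue below one, and this eigenvalue is at most $\varepsilon$. Applying the inequality to its eigenvector gives the fidelity bound. ∎

## Broad impact

Under Assumption A, recognizing a state and reproducing it are different computational tasks, even for efficiently preparable states determined by four moments. BosonSampling states and the states of Theorem 1 are both unique gapped zero-energy states of sums of squares of quadratic operators. The success of the algorithm in [1] must therefore come from the additional product structure of Fock states.

The phenomenon is not specific to bosons. Equation (6) is unchanged if the ladder operators are replaced by fermionic operators or by qubit lowering operators. Theorem 1 therefore also holds for number-conserving two-body fermionic Hamiltonians and for 4-local qubit Hamiltonians. In cryptography, Theorem 2 gives quantum coins in the form proposed by Mosca and Stebila [5], with every accepted coin projected onto the same state.

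Three questions remain open. The first is whether Assumption A can be weakened. Theorem 2 yields public-key quantum money, so it needs an assumption at least that strong, but parts (b) and (c) of Theorem 1 might follow from less. The second is whether the degree $2t$ in Theorem 3 can be lowered to $t$. The third is whether irreproducible ground states exist with a constant gap and bounded, geometrically local interactions, which our construction does not provide.
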